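# Unweighted Graphs Impose a Resolution Limit on Every Learning Algorithm in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Wu (2025) compare stochastic gradient descent (SGD) and Ridge regression in graph neural networks (GNNs) through the eigenvalues of the graph matrix, which they model as $i^{-\beta}$ with large $\beta$. We ask how far their risk bounds can be improved when that matrix comes from an unweighted graph. We prove a lower bound for every such graph and every learning algorithm. Under the power-law model with $\beta>1$, it says that $N$ random labels resolve only about $N^{1/\beta}$ eigen-directions of a weakly aligned teacher, whereas eigenvalue-based bounds allow up to $N$. From this we obtain the best rate attainable on any graph in the presence of noise. For weakly aligned teachers it is polynomially slower than the rate predicted for Ridge. Under sum aggregation, one-pass SGD with $2N^2$ labels matches every algorithm with $N$ labels, and the exponent $2$ is optimal. For an isotropic teacher without noise, the predicted exponent $2\beta-1$ drops to exactly $2-1/\beta$. At a single prescribed sample size it is $\min\{2\beta-1,\,2-1/(2\beta)\}$. The obstruction is arithmetic: a nonzero minor of an adjacency matrix is at least one in absolute value.

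## 1 Introduction

A one-round GNN aggregates node features along the edges and applies a readout to the result. Training the readout is a regression problem whose covariance depends on the graph. Su and Wu (2025) use this observation to carry the risk bounds of SGD and Ridge from least squares to GNNs. They describe graph structure by a spectrum $\mu_i=i^{-\beta}$, with large $\beta$ standing for power-law graphs, and compare the two algorithms in that model.

**Existing Gap.** Those bounds see the graph only through its eigenvalues, and they rest on a fourth-moment condition for the aggregated features. Their rates keep improving as $\beta$ grows. But a symmetric $0/1$ matrix cannot pair arbitrary eigenvalues with arbitrary eigenvectors. It is known that *some* kernels are harder to learn than their spectrum suggests. To our knowledge, no earlier result excludes that a well-chosen graph attains the predicted rates. This leads to our question:

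> *Over all unweighted graphs with a given spectral decay, and all learning algorithms, what is the smallest achievable excess risk?*

**Contribution.** We use Gaussian teachers whose alignment with the leading eigenvectors is measured by a parameter $s\le 1$. The case $s=1$ is isotropic.

1. We prove a lower bound for every graph, learner and sample size (Theorem 4.1). For $s\le1/2$, it replaces the number of labels $N$ in the classical bound by $\sum_i\log_2(1+N^2\mu_i^2)$. It covers the GCN normalization and the ReLU readout. We also show that no family of graphs combines $\beta>1$ with a bounded fourth-moment constant (Proposition 4.2).
2. We determine the optimal rate with noise (Theorem 4.3), and show that the advantage of any algorithm over SGD is at most quadratic in the sample size (Theorem 4.4).
3. For $s=1$ we prove two further inequalities that hold on all graphs (Theorem 4.5), and construct graphs that attain the resulting exponents (Theorem 4.6).

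The table lists the exponents $a$ in the rate $N^{-a}$, for $\beta>1$.

| Setting | Predicted for Ridge by the spectrum | Best over all graphs and learners |
|---|---|---|
| Unit noise, $\frac1{2\beta}<s\le\frac12$ | $\frac{2\beta s-1}{2\beta s}$ | $\frac{2\beta s-1}{\beta}$ |
| Unit noise, $\frac12\le s\le1$ | $\frac{2\beta s-1}{2\beta s}$ | $\frac{2\beta s-1}{2\beta s}$ |
| No noise, $s=1$, all $N$ at once | $2\beta-1$ | $2-\frac1\beta$ |
| No noise, $s=1$, one prescribed $N$ | $2\beta-1$ | $\min\{2\beta-1,\,2-\frac1{2\beta}\}$ |

The last two rows concern sum aggregation. The last row is sharp up to logarithms, and the others up to constants.

## 2 Related Work

**Theory of Regression on Graphs.** Our starting point is the one-round model of Su and Wu (2025). Chen et al. (2024) analyze the bias and variance of graph convolutions. Kirichenko and van Zanten (2017) prove minimax bounds on fully labelled graphs under an eigenvalue condition on the Laplacian. The obstruction we find comes from sampling the nodes, and it persists without noise.

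**Excess Risk of Learning Algorithms.** Tsigler and Bartlett (2023) give sharp bounds for Ridge with well-spread covariates. Zou et al. (2021) and Wu et al. (2025) compare Ridge with SGD instance by instance. One-pass SGD is known to be polynomially suboptimal for weakly aligned targets (Dieuleveut and Bach, 2016; Pillaud-Vivien et al., 2018). The SGD rate in Theorem 4.4 is of this known type. What is new there is the limit on how much any other method can gain.

The closest lower bounds that hold for every kernel with a given spectrum are those of Micchelli and Wahba (1981), Opper and Vivarelli (1999) and, in minimax form, Caponnetto and De Vito (2007). They yield the middle column of the table. With noise, these exponents are attained under sup-norm conditions on the eigenfunctions (Fischer and Steinwart, 2020; Zhang et al., 2023), so they cannot be improved for general kernels. Sollich and Halees (2002) use a diagonal kernel to show that a particular problem can be slower than its spectrum suggests; see also Hutter (2021). Our union of cliques is that model. We show that among graphs with its spectrum, this slow example is the *fastest* one in the first three rows of the table.

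**Spectra of Integer Matrices.** The product of the nonzero singular values of an integer matrix is at least one. We borrow the use of this fact from Lück (1994). Related constraints appear in the granularity of sparse Boolean Fourier spectra (Gopalan et al., 2011) and in work on Boolean matrices of small factorization norm (Tomon, 2025). We apply the fact to the submatrix between two independent node samples, and convert the resulting rank bound into a bound on prediction error.

## 3 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\beta,s$ and the constants $c_1,c_2$ of Assumption 3.2. The same applies to $c$ and $C$. For node sequences $U,V$, the matrix $B_{UV}$ has entries $B_{u_iv_j}$, with repetitions allowed. We write $|G|=(G^2)^{1/2}$. Negative powers are taken on the range of $G$.

**Graph.** A graph on $n$ nodes has a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$, with self-loops allowed. The graph matrix $G$ is symmetric. Its absolute eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $\phi_i$.

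**Assumption 3.1.** Every nonzero minor of $B:=nG$ has absolute value at least $1$.

This holds whenever $nG=\Lambda Z\Lambda$, where $Z$ is an integer matrix and $\Lambda\succeq I$ is diagonal. It therefore holds for sum aggregation $G=A/n$, for $A/\|A\|$, and for the Laplacian divided by $n$. Since degrees are at most $n$, it also holds for the GCN matrix $(A_{uv}/\sqrt{d_ud_v})$ and the normalized Laplacian.

**Assumption 3.2** (exponent $\beta$ up to order $k$). For some $\beta>1$, we have $\mu_i\le c_2i^{-\beta}$ for all $i$, and $\mu_i\ge c_1i^{-\beta}$ for $i\le k$.

This is the model of Su and Wu, relaxed by constant factors. We use it only to turn general inequalities into rates.

**One-round Graph Neural Network.** Let the feature matrix satisfy $XX^\top=nI$, so that the aggregated features inherit the spectrum of the graph. Node $v$ has aggregated feature $\mathbf m_v=X^\top Ge_v$. The covariance $M=\frac1n\sum_v\mathbf m_v\mathbf m_v^\top$ has eigenvalues $\mu_i^2$, with eigenvectors $\psi_i=X^\top\phi_i/\sqrt n$. The teacher with alignment $s$ is
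$$\theta^*=\sum_{i:\mu_i>0}\mu_i^{s-1}\xi_i\psi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1).$$
Its signal $f(v)=\mathbf m_v^\top\theta^*$ has law
$$f\sim\mathcal N\big(0,\,n|G|^{2s}\big).$$
Our lower bounds use only this law, so they apply to any features that can represent $f$. Under Assumption 3.2, the signal power $\sum_i\mu_i^{2s}$ is of order one when $s>1/(2\beta)$.

**Learning Problem.** A learner receives $N$ independent uniform nodes $u_t$ with labels $y_t=f(u_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$. The learner knows $G$, $X$ and $s$, and may output any function $\hat f$. Its risk is
$$\mathbb E\,\frac1n\sum_v\big(\hat f(v)-f(v)\big)^2,$$
averaged over the teacher and the data. For a linear predictor this is $\mathbb E\|\theta-\theta^*\|_M^2$.

We write $R_s(N)$ for the smallest risk of any learner when $\sigma=0$. By Lemma A.1, every learner has risk at least $R_s(N)$ at every noise level. If $f$ is replaced by $\mathrm{ReLU}(f)$ in both the labels and the risk, as in Su and Wu, every learner has risk at least $R_s(N)/4$. Our upper bounds concern the linear readout.

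## 4 Main Results

**Result Overview.** We first give the general lower bound. We then derive the optimal rate with noise and compare SGD with Ridge. Finally we treat isotropic teachers without noise. All proofs are in the appendices.

As a benchmark, substitute our teacher into the Ridge bound of Su and Wu with cutoff index $j\lesssim N$. The result is
$$j^{1-2\beta s}+\sigma^2j/N.$$
Optimizing over $j$ gives the middle column of the table.

### 4.1 Excess Risk of Arbitrary Learning Algorithms

The classical bound of Micchelli and Wahba is $R_s(N)\ge\sum_{i>N}\mu_i^{2s}$: each label removes at most one direction. On a graph, $N$ can be replaced by
$$D(N):=\sum_i\log_2\big(1+N^2\mu_i^2\big).$$

**Theorem 4.1 (Resolution Limit).** *Suppose Assumption 3.1 holds. For all $N\ge1$ and $0<s\le1/2$,*
$$R_s(N)\ \ge\ \frac12\sum_{i>\lceil D(N)\rceil}\mu_i^{2s}.$$

Under Assumption 3.2 we have $D(N)\lesssim N^{1/\beta}$. A constant fraction of the signal carried by eigenvalues below $1/N$ therefore remains unlearned, even with exact labels. The learner is arbitrary, so stacking layers or changing the optimizer cannot help. The restriction $s\le1/2$ is necessary, as Theorem 4.6(iii) will show.

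The next result identifies the hypothesis behind the spectral prediction that must fail.

**Proposition 4.2.** *Suppose Assumptions 3.1 and 3.2 hold. If $\mathbb E_vh(v)^4\le\alpha\,(\mathbb E_vh(v)^2)^2$ for every $h$ in the range of $G$, then $\alpha\gtrsim k^{\beta-1}$.*

Su and Wu use a fourth-moment condition for the aggregated features. That condition with constant $\alpha-1$ implies the hypothesis above. Its constant must thus grow polynomially with the length of the power law.

### 4.2 Graph Structure and the Gap between SGD and Ridge

Ridge minimizes $\sum_t(\mathbf m_{u_t}^\top\theta-y_t)^2+\lambda\|\theta\|^2$.

**Theorem 4.3 (Optimal Rate with Noise).** *Let $\sigma=1$, $\beta>1$ and $1/(2\beta)<s\le1$. Put*
$$a=\frac{2\beta s-1}{\max\{\beta,\,2\beta s\}}.$$

*(i) Under Assumptions 3.1 and 3.2, every learner has risk $\gtrsim N^{-a}$ for all $1\le N\le ck^\beta$.*

*(ii) For every $k$ there is a disjoint union of cliques for which $G=A/n$ has exponent $\beta$ up to order $k$, with $c_1,c_2$ depending only on $\beta$. On this graph, Ridge with $\lambda=N^{1-1/s}$ has risk $\lesssim N^{-a}$ for all $N$.*

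For example, take $\beta=4$ and $s=1/4$. The spectrum predicts $N^{-1/2}$, while no algorithm on any graph does better than $N^{-1/4}$.

SGD with stepsize $\gamma$ and an even number $T$ of labels starts at $\theta_0=0$. It updates
$$\theta_{t+1}=\theta_t-\gamma(\mathbf m_{u_t}^\top\theta_t-y_t)\mathbf m_{u_t}$$
with a fresh label at each step, and outputs $\frac2T\sum_{t=T/2}^{T-1}\theta_t$.

**Theorem 4.4 (The Gap Is Quadratic).** *Let $G=A/n$ satisfy Assumption 3.2, and let $\sigma=1$ and $1/(2\beta)<s\le1$. SGD with $\gamma=1$ has risk $\lesssim T^{-(2\beta s-1)/(2\beta)}$. For $T\le ck^{2\beta}$, every stepsize $\gamma\le1/\mu_1^2$ has risk $\gtrsim T^{-(2\beta s-1)/(2\beta)}$. Consequently:*

*(i) For $N\le ck^\beta$, the risk of SGD with $2N^2$ labels is at most a constant times the risk of any learner with $N$ labels.*

*(ii) For $s\le1/2$ and $N\le ck^\beta$, on the graph of Theorem 4.3(ii), SGD with any such stepsize needs $T\gtrsim N^2$ labels to match Ridge with $N$ labels.*

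The spectral bounds predict that SGD needs $N^{1/s}$ labels to match Ridge, and this exponent approaches $2\beta$. On graphs the exponent never exceeds $2$.

### 4.3 Isotropic Teachers without Noise

For $s=1$ the optimal noise-free learner is Ridge with $\lambda\to0$. Write $R=R_1$.

**Theorem 4.5 (Inequalities for Every Graph).** *Let $G=A/n$ for an arbitrary graph. Then*
$$\operatorname{rank}(A)\le e\sum_{t\ge1}t\,R(t-1).\tag{1}$$
*Moreover, for every $N\ge1$,*
$$\sum_i\frac{N^2\mu_i^2}{1+N^2\mu_i^2}\le10\sum_{t=1}^{N^2}\min\{t,N\}\,R(t-1),\tag{2}$$
$$\sum_{i>5D(2N)}\mu_i^2\le10R(N)+400N^2R(N)^2.\tag{3}$$

Inequality (1) needs no spectral hypothesis. It shows that a uniform bound $R(N)=O(N^{-2-\delta})$ on a family of graphs forces their ranks to be bounded. For every disjoint union of cliques with self-loops, the sum in (1) equals the rank. So (1) is sharp up to the factor $e$.

**Theorem 4.6 (Optimal Rates without Noise).** *Let $\beta>1$. In (i) and (ii), let $G=A/n$ satisfy Assumption 3.2.*

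*(i) For every $1\le x\le c\sqrt k$, some integer $t\in[x,Cx^{4\beta}]$ has $R(t-1)\gtrsim t^{-(2-1/\beta)}$. The graphs of Theorem 4.3(ii) have $R(N)\lesssim N^{-(2-1/\beta)}$ for all $N$.*

*(ii) For every $1\le N\le ck$, we have $R(N)\gtrsim N^{-\min\{2\beta-1,\;2-1/(2\beta)\}}$.*

*(iii) For every $k$ and every sufficiently large $N$, there is a graph for which $A/n$ has exponent $\beta$ up to order $k$, with $c_1,c_2$ depending only on $\beta$, and*
$$R_s(N)\lesssim\Big(\frac{\log N}{N}\Big)^{\min\{2\beta s-1,\ 2s-(3/2-s)/\beta\}}\qquad\text{for }\tfrac12<s\le1.$$

At $s=1$, part (iii) matches (ii). A graph designed for one sample size can therefore beat the cliques at that size, although by (i) it cannot do so at all sizes. For every $s>1/2$, the exponent in (iii) exceeds $2s-1/\beta$. Hence Theorem 4.1 fails for $s>1/2$, whatever constant replaces the factor $1/2$.

## 5 Conclusion and Discussion

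### 5.1 Conclusion

On an unweighted graph, fast spectral decay limits what a random sample of nodes can reveal. We determined the resulting optimal rates for all $\beta>1$. For weakly aligned teachers, the Ridge rate obtained from the spectral model of Su and Wu is unattainable. Their SGD exponent is correct, and a better algorithm can at most double it.

### 5.2 Future Work

Our inequalities are informative when the spectrum decays quickly. If $D(N)\ge N$, as is typical for sparse random graphs with normalized aggregation, Theorem 4.1 adds nothing to the classical bound. The results also require passively sampled labels, since one chosen label per clique determines a noise-free signal. We have not determined the optimal noise-free exponents for $1/2<s<1$, or the optimal exponent in Proposition 4.2.

## A Excess Risk of Arbitrary Learning Algorithms

### A.1 Preliminaries and Useful Lemmas

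Under Assumption 3.2, comparison with an integral gives, for all $x>0$ and fixed $\omega>1/\beta$,
$$D(x)\lesssim x^{1/\beta},\qquad\sum_i\min\{\mu_i,x\}^{\omega}\lesssim x^{\omega-1/\beta}.\tag{4}$$
Keeping only the terms $j<i\le2j$ gives
$$\sum_{i>j}\mu_i^{\omega}\gtrsim j^{1-\beta\omega}\qquad(1\le j\le k/2).\tag{5}$$

For a node sequence $U$, let $Q_U^{(s)}$ be the orthogonal projection onto the complement of $\operatorname{span}\{|G|^se_u:u\in U\}$. Put
$$C_s(U)=|G|^sQ_U^{(s)}|G|^s.$$

**Lemma A.1.** *If $U$ consists of $N$ independent uniform nodes, then $R_s(N)=\mathbb E\operatorname{tr}C_s(U)$. At any noise level, every learner has risk at least $R_s(N)$ for the linear readout, and at least $R_s(N)/4$ for the ReLU readout.*

*Proof.* Write $f=\sqrt n|G|^sz$ with $z$ standard Gaussian. The values $f_U$ reveal exactly $(I-Q_U^{(s)})z$. So $f/\sqrt n$ has conditional covariance $C_s(U)$, and the conditional mean is the optimal predictor.

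Given $f_U$, one can simulate noisy labels for either readout. This proves the linear claim. It also shows that the ReLU error at $v$ is at least $\mathbb E\operatorname{Var}(f(v)_+\mid U,f_U)$. By the symmetry $f\mapsto-f$, this equals the same expression for the negative part $f(v)_-$. Finally, $\operatorname{Var}(f)\le2\operatorname{Var}(f_+)+2\operatorname{Var}(f_-)$. ∎

**Lemma A.2.** *Let $U,V$ be independent samples of $N$ uniform nodes, and let $Z=B_{UV}$. For $x>0$,*
$$\mathbb E\det(I+x^2Z^\top Z)\le2^{D(xN)}.$$
*Under Assumption 3.1, $\mathbb E\operatorname{rank}Z\le D(N)$.*

*Proof.* By Cauchy–Binet,
$$\det(I+x^2Z^\top Z)=\sum_jx^{2j}\sum_{|I'|=|J'|=j}\det(Z_{I'J'})^2.$$
A minor that uses a repeated row node or a repeated column node vanishes. Thus, for fixed $I',J'$ of size $j$,
$$\mathbb E\det(Z_{I'J'})^2=\frac{(j!)^2}{n^{2j}}\sum_{|I''|=|J''|=j}\det(B_{I''J''})^2=(j!)^2\,\mathrm e_j(\mu_1^2,\mu_2^2,\dots),$$
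where $\mathrm e_j$ is the elementary symmetric polynomial. Since $\binom Njj!\le N^j$, the expected determinant is at most $\prod_i(1+x^2N^2\mu_i^2)$.

Let $\zeta_1,\dots,\zeta_\rho$ be the nonzero singular values of $Z$. The product $\prod\zeta_i^2$ is the sum of the squared $\rho\times\rho$ minors of $Z$. It is at least $1$ by Assumption 3.1. Hence
$$\det(I+Z^\top Z)=\prod(1+\zeta_i^2)\ge\prod2\zeta_i\ge2^\rho.$$
Take expectations and apply Jensen's inequality. ∎

**Lemma A.3.** *For $0<s\le1/2$, we have $\operatorname{tr}C_s(U)\ge\operatorname{tr}\big(C_{1/2}(U)^{2s}\big)$.*

*Proof.* Let $h$ be a unit eigenvector of $C_{1/2}(U)$ with eigenvalue $\nu>0$. Then $h$ lies in the range of $G$ and vanishes on $U$. Also
$$|G|^{-1/2}h=\nu^{-1}Q_U^{(1/2)}|G|^{1/2}h,$$
so $h^\top|G|^{-1}h=1/\nu$. By concavity of $x^{2s}$, we get $h^\top|G|^{-2s}h\le\nu^{-2s}$.

Because $h$ vanishes on $U$, the projection $Q_U^{(s)}$ fixes $|G|^{-s}h$. Cauchy–Schwarz now gives
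$$1=\big\langle Q_U^{(s)}|G|^sh,\ |G|^{-s}h\big\rangle^2\le\big(h^\top C_s(U)h\big)\,\nu^{-2s}.$$
Sum the inequalities $h^\top C_s(U)h\ge\nu^{2s}$ over an orthonormal family of such eigenvectors. ∎

### A.2 Proof of Theorem 4.1

The idea is that two independent samples reveal subspaces that are nearly orthogonal after a reflection. They cannot both capture the signal, and they have the same law.

Let $U,V$ be independent samples of size $N$, and let $\rho=\operatorname{rank}G_{UV}$. Let $S=\operatorname{sign}(G)$, with sign $+1$ on the kernel. Then $S$ is symmetric and orthogonal, it commutes with $|G|$, and $G=|G|^{1/2}S|G|^{1/2}$. Define
$$\mathcal A=\operatorname{span}\{|G|^{1/2}e_u:u\in U\},\qquad\mathcal B=\operatorname{span}\{S|G|^{1/2}e_v:v\in V\}.$$
The inner products between the two generating families form the matrix $G_{UV}$. So $\mathcal A\cap\mathcal B^\perp$ has codimension $\rho$ in $\mathcal A$. Hence the orthogonal projections satisfy $P_{\mathcal A}+P_{\mathcal B}\preceq I+\Pi$, where $\Pi$ is a projection of rank $\rho$. It follows that
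$$C_{1/2}(U)+SC_{1/2}(V)S=|G|^{1/2}(2I-P_{\mathcal A}-P_{\mathcal B})|G|^{1/2}\succeq|G|-|G|^{1/2}\Pi|G|^{1/2}.$$
By Weyl's inequality, the $i$-th eigenvalue of the left side is at least $\mu_{i+\rho}$.

McCarthy's inequality (1967) states that $\operatorname{tr}(Y+Y')^p\le\operatorname{tr}Y^p+\operatorname{tr}Y'^p$ for $Y,Y'\succeq0$ and $0<p\le1$. Apply it with $p=2s$, and then use Lemma A.3:
$$\operatorname{tr}C_s(U)+\operatorname{tr}C_s(V)\ge\sum_{i>\rho}\mu_i^{2s}.$$
The left side has expectation $2R_s(N)$. The right side, interpolated linearly in $\rho$, is convex and nonincreasing. Jensen's inequality and $\mathbb E\rho\le D(N)$ complete the proof. ∎

### A.3 Proof of Proposition 4.2

By Cauchy–Schwarz, every nonzero $h$ in the range of $G$ is nonzero on at least a $1/\alpha$ fraction of the nodes.

Draw the nodes of $V$ one at a time. Suppose the columns $Ge_v$ drawn so far do not span the range. Pick a nonzero $h$ in the range orthogonal to them. The next column increases the span whenever $(Gh)(v)\ne0$, which has probability at least $1/\alpha$. So dimension $k$ is reached after at most $\alpha k$ draws in expectation. With $N=\lceil2\alpha k\rceil$ draws, it is reached with probability at least $1/2$.

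On this event, fix a $k$-dimensional subspace of the column span, and draw $U$. Consider the elements of this subspace that vanish on all nodes drawn so far. Until they form the zero space, each new node lowers their dimension with probability at least $1/\alpha$. The same argument gives $\mathbb P(\operatorname{rank}G_{UV}\ge k)\ge1/4$.

By Lemma A.2 and (4), $k/4\le D(N)\lesssim(\alpha k)^{1/\beta}$. ∎

## B Excess Risk of Ridge and SGD

### B.1 Proof of Theorem 4.3

**Lower bound.** For $s\le1/2$, combine Theorem 4.1 with (4) and (5), taking $j\asymp N^{1/\beta}$. This gives $N^{-(2\beta s-1)/\beta}$.

For $s>1/2$ we use the argument of Opper and Vivarelli. Write $f(v)=g_v^\top\xi$, so that $\mathbb E_vg_vg_v^\top=\Lambda:=\operatorname{diag}(\mu_i^{2s})$. By operator convexity of the inverse, the Bayes risk satisfies
$$\mathbb E\operatorname{tr}\Big[\Lambda\Big(I+\sum_tg_{u_t}g_{u_t}^\top\Big)^{-1}\Big]\ge\sum_i\frac{\mu_i^{2s}}{1+N\mu_i^{2s}}.$$
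Here $N^{1/(2\beta s)}\le k$, and each term with $i\le N^{1/(2\beta s)}$ is $\gtrsim1/N$. This gives $N^{-a}$.

**Upper bound.** Take $k$ disjoint cliques with self-loops, of sizes $n_i=\lceil(k/i)^\beta\rceil$. Then $\mu_i=p_i:=n_i/n\asymp i^{-\beta}$ for $i\le k$, and the other eigenvalues vanish.

All nodes of clique $i$ have the same aggregated feature, of squared norm $p_i$. Features of different cliques are orthogonal. The signal is constant on clique $i$, with variance $p_i^{2s-1}$.

Let $N_i\sim\operatorname{Bin}(N,p_i)$ count the labels in clique $i$. Ridge predicts their sum multiplied by $p_i/(p_iN_i+\lambda)$. The clique therefore contributes
$$p_i^{2s}\,\mathbb E\frac{\lambda^2}{(p_iN_i+\lambda)^2}+p_i\,\mathbb E\frac{p_i^2N_i}{(p_iN_i+\lambda)^2}$$
to the risk. For $x\ge1$ we have $1/x\le2/(x+1)$ and $1/x^2\le6/((x+1)(x+2))$. Hence
$$\mathbb E[N_i^{-1};N_i\ge1]\le\frac2{Np_i},\qquad\mathbb E[N_i^{-2};N_i\ge1]\le\frac6{(Np_i)^2}.$$
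Write $\lambda=N\kappa^2$ with $\kappa=N^{-1/(2s)}$. The contribution is then
$$\lesssim p_i^{2s}e^{-Np_i}+p_i^{2s}\min\{1,\kappa^4/p_i^4\}+\frac1N\min\{1,p_i^4/\kappa^4\}.$$
The first two terms are $\lesssim\min\{p_i,1/N\}^{2s}$ and $\le\min\{p_i,\kappa\}^{2s}$. Summing with (4), the risk is
$$\lesssim N^{-(2s-1/\beta)}+\kappa^{2s-1/\beta}+\kappa^{-1/\beta}/N\lesssim N^{-a}.\qquad∎$$

### B.2 Proof of Theorem 4.4

We have $\|\mathbf m_v\|^2=d_v/n\le1$. Take $\gamma=1$ and write $\theta_t=\theta_t^0+\zeta_t$, where $\theta_t^0$ is the iterate with noise-free labels. Given the nodes and the teacher, $\zeta_t$ has mean zero, so the two contributions to the risk add.

**Bias.** Fix $\theta^*$ and a comparator $\vartheta$. Put $r=\mathbf m_{u_t}^\top(\theta_t^0-\theta^*)$ and $r'=\mathbf m_{u_t}^\top(\vartheta-\theta^*)$. Then
$$\|\theta_{t+1}^0-\vartheta\|^2\le\|\theta_t^0-\vartheta\|^2-r^2+2rr'\le\|\theta_t^0-\vartheta\|^2-\tfrac12r^2+2r'^2.$$
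Take expectations, sum over $t<T$, and use convexity. The tail average has error at most
$$4\|\vartheta\|^2/T+8\|\vartheta-\theta^*\|_M^2.$$
Let $\vartheta$ be the part of $\theta^*$ in the directions with $\mu_i^2\ge1/T$. Averaging over the teacher and using $s\le1$, the bound is at most
$$8\sum_i\min\{\mu_i,T^{-1/2}\}^{2s}\lesssim T^{-s+1/(2\beta)}.$$

**Variance.** We have $\mathbb E\zeta_t\zeta_t^\top\preceq I$ by induction, because $\mathbb E(I-\mathbf m\mathbf m^\top)^2+M\preceq I$. Also
$$\mathbb E\zeta_{t+l}\zeta_t^\top=(I-M)^l\,\mathbb E\zeta_t\zeta_t^\top.$$
So the tail average of $\zeta_t$ contributes at most
$$\frac4T\sum_{l<T}\operatorname{tr}\big(M(I-M)^l\big)\le\frac4T\sum_i\min\{1,T\mu_i^2\}\lesssim T^{-1+1/(2\beta)}.$$
This proves the upper bound.

**Lower bound.** For any stepsize, $\mathbb E[\theta_t\mid\theta^*]-\theta^*=-(I-\gamma M)^t\theta^*$. For $\gamma\le1/\mu_1^2$, Jensen's inequality bounds the risk from below by
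$$\sum_i\mu_i^{2s}(1-\gamma\mu_i^2)^{2T}.$$
Since $\gamma\le c_1^{-2}$, the last factor is at least $1/2$ when $i\ge CT^{1/(2\beta)}$. Now apply (5).

Claims (i) and (ii) follow by comparing these two bounds with Theorem 4.3. ∎

## C Proof of the Inequalities for Every Graph

In this appendix $G=A/n$, $Q_U=Q_U^{(1)}$ and $P_U=I-Q_U$. By Lemma A.1,
$$R(N)=\mathbb E\|Q_UG\|_F^2.$$
In particular, $R$ is nonincreasing and $R(0)\le1$.

### C.1 Counting Bases

**Lemma C.1.** *Let $x_1,\dots,x_N$ be exchangeable random vectors. Let $r_j$ be the rank of $x_1,\dots,x_j$. Let $b_j$ be the number of subsets of $\{1,\dots,j\}$ that index a basis of their span, with $b_j=1$ if the span is zero. Then*
$$\mathbb E\log b_N\ge\sum_{j=1}^N\frac{\mathbb Er_j}{j}-\mathbb Er_N.$$

*Proof.* Fix $j$, and let $\pi_i$ be the fraction of these $b_j$ bases that contain $i$. Since $\sum_{i\le j}\pi_i=r_j$, exchangeability gives $\mathbb E\pi_j=\mathbb Er_j/j$.

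If $r_j=r_{j-1}$, then $b_{j-1}=(1-\pi_j)b_j$. Otherwise $\pi_j=1$ and $b_j=b_{j-1}$. In both cases,
$$\log b_j-\log b_{j-1}\ge\pi_j-(r_j-r_{j-1}).$$
Take expectations and sum over $j$. ∎

Let $\rho(N,L)$ be the expected rank of $A_{UV}$ for independent samples of sizes $N$ and $L$. It is symmetric, and nondecreasing in both arguments.

**Lemma C.2.** *For $L\ge N$,*
$$\rho(N,L)\le e\sum_{t=1}^L\min\{t,N\}R(t-1).$$

*Proof.* Let $Z=A_{UV}$. Let $\delta_t$ be the distance from its $t$-th column to the span of the earlier columns, and put $\Gamma=\{t:\delta_t>0\}$. We bound $\mathbb E\sum_{t\in\Gamma}\log\delta_t^2$ from both sides.

*From below.* The columns in $\Gamma$ form a basis of the column space, and their Gram determinant is $\prod_{t\in\Gamma}\delta_t^2$. By Cauchy–Binet, this is a sum of squared integer minors, with one nonzero term for each row basis of $Z$. So it is at least the number of row bases. The rows are exchangeable, and Lemma C.1 gives
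$$\mathbb E\sum_{t\in\Gamma}\log\delta_t^2\ge\sum_{j=1}^N\frac{\rho(j,L)}j-\rho(N,L).\tag{6}$$

*From above.* Let $Q=Q_{(v_1,\dots,v_{t-1})}$. Then $\delta_t$ is at most the norm of the restriction of $QAe_{v_t}$ to $U$. Averaging over $U$, $v_t$ and the earlier nodes gives
$$\mathbb E\delta_t^2\le NR(t-1).$$
Apply $\log x\le x/y+\log y-1$ with $y=N/(e\min\{t,N\})$. For $t\in\Gamma$ this gives
$$\log\delta_t^2\le\frac{e\min\{t,N\}}N\,\delta_t^2+\log_+\frac Nt-2.$$
Furthermore,
$$\sum_{t\in\Gamma}\log_+\frac Nt=\sum_{j=1}^{N-1}|\Gamma\cap\{1,\dots,j\}|\,\log\Big(1+\frac1j\Big).$$
The symmetry of $A$ gives $\mathbb E|\Gamma\cap\{1,\dots,j\}|=\rho(N,j)=\rho(j,N)\le\rho(j,L)$. Therefore
$$\mathbb E\sum_{t\in\Gamma}\log\delta_t^2\le e\sum_{t=1}^L\min\{t,N\}R(t-1)+\sum_{j=1}^N\frac{\rho(j,L)}j-2\rho(N,L).\tag{7}$$
The sums over $j$ in (6) and (7) cancel, and the claim follows. ∎

### C.2 Proof of (1) and (2)

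Inequality (1) is Lemma C.2 with $L=N\to\infty$.

For (2), take $L=N^2$ and $Y=\sqrt n\,G_{\cdot V}$. Its columns $y_t$ are independent, have norm at most $1$, and satisfy $\mathbb Ey_ty_t^\top=G^2$. Let
$$\Phi=\operatorname{tr}\big[YY^\top(I+YY^\top)^{-1}\big].$$

We bound $\Phi$ from below by a leave-one-out argument, as in Mourtada and Rosasco (2022). By Sherman–Morrison, $\Phi=\sum_tg_t/(1+g_t)$, where
$$g_t=y_t^\top\Big(I+\sum_{l\ne t}y_ly_l^\top\Big)^{-1}y_t\le1.$$
Operator convexity gives $\mathbb Eg_t\ge\operatorname{tr}[G^2(I+LG^2)^{-1}]$. Thus $\mathbb E\Phi$ is at least half the left side of (2).

For the upper bound, write $G=GP_U+GQ_U$. The rows of $GP_U$ lie in the row span of $G_{U\cdot}$. Hence $(GP_U)_{\cdot V}$ has rank at most $\operatorname{rank}A_{UV}$. By Eckart–Young,
$$\Phi\le\operatorname{rank}A_{UV}+n\|(GQ_U)_{\cdot V}\|_F^2.$$
So $\mathbb E\Phi\le\rho(N,L)+N^2R(N)$. Monotonicity gives $N^2R(N)\le2\sum_{t\le N}tR(t-1)$. Lemma C.2 now proves (2), since $2(e+2)<10$. ∎

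### C.3 Proof of (3)

Let $U,V$ be independent samples of size $N$. Put $Z=A_{UV}$ and
$$K=\log_4\det(I+4Z^\top Z).$$
By Lemma A.2 and Jensen's inequality, $\mathbb E[2K]\le D(2N)$.

Call a node $w$ *far* if the vector $A_{Uw}$ is at distance more than $1/2$ from the column span of $Z$. Otherwise call it *near*.

**Few nodes are far.** This distance is at most $\|(Q_VA)_{Uw}\|$. So the fraction $\pi_1$ of far nodes satisfies $\mathbb E\pi_1\le4NR(N)$.

**Near columns have small rank.** Choose a basis of $\rho$ columns of $Z$, with Gram determinant $g$. Expanding into principal minors gives $4^\rho g\le4^K$. Add $j$ near columns to obtain a basis for the span of $Z$ and all near columns. The new Gram determinant is a positive integer, and it is at most $4^{-j}g$. Hence $\rho+j\le K$.

Let $\Delta_1$ be the coordinate projection onto the near nodes. The rows of $AP_U$ lie in the row span of $A_{U\cdot}$, so $\operatorname{rank}(AP_U\Delta_1)\le K$. Exchanging $U$ and $V$ leaves $K$ unchanged. It yields $\Delta_2$ and $\pi_2$ with $\operatorname{rank}(\Delta_2P_VA)\le K$ and $\mathbb E\pi_2\le4NR(N)$.

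**Low-rank approximation.** We have
$$G-GP_U\Delta_1-\Delta_2P_VG(I-\Delta_1)=GQ_U\Delta_1+\Delta_2Q_VG(I-\Delta_1)+(I-\Delta_2)G(I-\Delta_1).$$
The three matrices on the right have disjoint supports. The entries of $G$ are at most $1/n$, so the last one has squared Frobenius norm at most $\pi_1\pi_2$. By Eckart–Young,
$$\sum_{i>2K}\mu_i^2\le\|Q_UG\|_F^2+\|Q_VG\|_F^2+\pi_1\pi_2.$$
By Markov's inequality, each of the four bounds
$$2K\le5D(2N),\qquad\|Q_UG\|_F^2+\|Q_VG\|_F^2\le10R(N),\qquad\pi_1\le20NR(N),\qquad\pi_2\le20NR(N)$$
fails with probability at most $1/5$. Some outcome satisfies all four, which proves (3). ∎

## D Proof of the Optimal Rates without Noise

### D.1 Proof of Theorem 4.6(i)

For $N^{1/\beta}\le k$, the left side of (2) is at least $c'N^{1/\beta}$, for a constant $c'>0$. Put $C'=\max\{1,20/c'\}$ and $N=\lceil(C'x^2)^\beta\rceil$. The condition $x\le c\sqrt k$ ensures $N^{1/\beta}\le k$.

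The terms with $t<x$ contribute at most $10x^2\le\frac12c'N^{1/\beta}$ to the right side of (2). Let
$$\eta=\max_{x\le t\le N^2}t^{2-1/\beta}R(t-1).$$
Since $\beta>1$, the remaining terms contribute at most
$$10\eta\sum_{t\ge1}\min\{t,N\}\,t^{-2+1/\beta}\lesssim\eta N^{1/\beta}.$$
Hence $\eta\gtrsim1$. As $N^2\le Cx^{4\beta}$, the lower bound follows.

For the cliques, $R(N)=\sum_ip_i^2(1-p_i)^N$. By (4), this is $\lesssim N^{-(2-1/\beta)}$. ∎

### D.2 Proof of Theorem 4.6(ii)

By (4) and (5), the left side of (3) is $\gtrsim N^{-2+1/\beta}$. One of the two terms on the right side is at least half as large. In either case, $R(N)\gtrsim N^{-2+1/(2\beta)}$.

Also $P_UG$ has rank at most $N$, so $R(N)\ge\sum_{i>N}\mu_i^2\gtrsim N^{1-2\beta}$. ∎

### D.3 Proof of Theorem 4.6(iii)

The idea is to attach each rare class of nodes to a frequent class whose labels reveal most of its signal.

**Construction.** We specify classes of twin nodes with positive weights. The size of a class is proportional to its weight. All weights are rounded down to powers of two, which makes the sizes integral and affects only constants. Let $W$ be the total weight. In the basis of normalized class indicators, $G$ has entry $\sqrt{xx'}/W$ between adjacent classes of weights $x,x'$. It vanishes on the orthogonal complement of these indicators.

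For a large constant $C_0$ depending only on $\beta$, put
$$q=\frac{C_0\log N}N\le\frac12,\qquad h_0=q^{-1/\beta},\qquad h_1=q^{-1/\max\{1,\,\beta-1/2\}}\ge h_0.$$
The graph is a disjoint union of levels $h=1,2,4,\dots$, ending at a power of two above $\max\{2k,h_1\}$.

- If $h\le h_0$ or $h>h_1$, level $h$ consists of $h$ cliques with self-loops, each of weight $h^{-\beta}$.
- If $h_0<h\le h_1$, level $h$ has $h$ *core* classes of weight $w=h^{-\beta-1/2}$ and $h$ *probe* classes of weight $q$. The $i$-th probe class is adjacent only to the $i$-th core class. Adjacency among core classes is given by $H=(\mathbf 1\mathbf 1^\top+H_0)/2$, where $H_0$ is the symmetric Sylvester–Hadamard matrix of order $h$.

Since $\beta>1$ and $h_1q\le1$, we have $W\asymp1$, uniformly in $C_0$.

**Spectrum.** Consider a level of the second kind, and let $\tau=\sqrt{wq}$. Since $q\le h^{1/2-\beta}$, we have $\tau\lesssim h^{-\beta}$. Rotate both the core and the probe coordinates by an eigenbasis of $H$. The corresponding block of $WG$ splits into
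$$F_\eta=\begin{pmatrix}w\eta&\tau\\\tau&0\end{pmatrix},$$
one for each eigenvalue $\eta$ of $H$.

The matrix $H$ is a rank-one perturbation of $H_0/2$, whose singular values all equal $\sqrt h/2$. By Weyl's inequality, at least $h-1$ eigenvalues have $|\eta|\ge\sqrt h/2$, and at least $h-1$ have $|\eta|\le\sqrt h/2$. All have $|\eta|\le h$. So $\|F_\eta\|\gtrsim h^{-\beta}$ for at least $h/2$ blocks. Also $\|F_\eta\|\lesssim h^{-\beta}$ for all blocks but one, whose norm is $\lesssim h^{1/2-\beta}$.

Every level thus has at least $h/2$ singular values $\gtrsim h^{-\beta}$. This gives $\mu_i\gtrsim i^{-\beta}$ for $i\le k$. For $0<x\le1$, the number of singular values above $x$ is $\lesssim x^{-1/\beta}+\log(2/x)\lesssim x^{-1/\beta}$, where the logarithm counts the exceptional blocks. This gives $\mu_i\lesssim i^{-\beta}$ for all $i$.

**Risk.** Consider the event that every probe class, and every clique with $h\le h_0$, contains a labelled node. These classes have weight at least $q/2$. So the event fails with probability at most
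$$(2W/q)\,e^{-Nq/(2W)}\lesssim N^{-2}$$
once $C_0$ is large. The signal power is $\lesssim1$, so failure contributes $\lesssim N^{-2}$ to the risk.

On the event, the signal on those cliques is known, and so is the second coordinate of each block $F_\eta$. Up to the factor $W^{-2s}$, that block of $f/\sqrt n$ has covariance $|F_\eta|^{2s}$. The conditional variance of its first coordinate given the second is
$$\frac{\det(|F_\eta|^{2s})}{(|F_\eta|^{2s})_{22}}\le\tau^{4s-2}\|F_\eta\|^{2-2s}.$$
Here we used $|\det F_\eta|=\tau^2$, $|F_\eta|^{2s}\succeq\|F_\eta\|^{2s-2}F_\eta^2$ and $(F_\eta^2)_{22}=\tau^2$. Summing over $\eta$, including the exceptional block, level $h$ contributes
$$\lesssim\tau^{4s-2}\,h^{1-\beta(2-2s)}\asymp q^{2s-1}h^{3/2-\beta-s}.$$
Since $\beta+s>3/2$, the sum over dyadic $h>h_0$ is $\lesssim q^{2s-(3/2-s)/\beta}$.

The cliques with $h>h_1$ contribute at most their signal power, which is
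$$\lesssim h_1^{1-2\beta s}=q^{(2\beta s-1)/\max\{1,\,\beta-1/2\}}.$$
Finally, $\beta+s\ge3/2$ is equivalent to
$$\frac{2\beta s-1}{\beta-1/2}\ge2s-\frac{3/2-s}{\beta}.$$
So each contribution is $\lesssim q^{\min\{2\beta s-1,\ 2s-(3/2-s)/\beta\}}$, as claimed. ∎
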